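\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\m}{\mathsf m}
\newcommand{\Tx}{T_{\mathbf x}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\hd}{\widehat\delta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Big\lVert #1\Big\rVert}

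\title{Self-normalized concentration of weakly dependent sums in arbitrary Banach spaces and applications to adaptive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a deviation inequality for weakly dependent sums that holds in every separable Banach space and whose leading term is computed from the sample. It requires no smoothness of the norm, no variance bound and no block length tuned to the mixing rate. The mixing coefficients enter only through a bound on their sum, in a remainder term that cannot be improved. The leading term is bounded in turn by the true moments of the sum. As an application, we give a rule for kernel spectral regularization that attains the minimax rate, with no logarithmic loss, without knowing the smoothness, the spectral decay or the $\tau$-mixing rate. Such adaptation over all mixing rates $k^{-\gamma}$ with $\gamma\ge\gamma_0$ is possible if and only if $\gamma_0\ge1$. For $\gamma_0<1$ we determine its exact polynomial price.
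\end{abstract}

\noindent\emph{MSC:} primary 60E15; secondary 60B11, 62M10, 62G08, 62G15.\\
\emph{Keywords:} weak dependence, Banach-valued process, empirical Bernstein inequality, self-normalization, spectral regularization, adaptation.

\section{Introduction}

Consider random variables $X_1,X_2,\dots$ in a separable Banach space $(\cB,\norm\cdot)$ with common mean $\m$, and put $S_n=\sum_{i\le n}(X_i-\m)$. In statistics, a concentration inequality for $\norm{S_n}$ provides a confidence ball for $\m$, or the noise level against which an estimator is tuned. For either purpose its right-hand side has to be known. The available inequalities ask for two kinds of knowledge.

The first is geometric. Even for independent bounded summands, the size of $\norm{S_n}$ is not determined by the moments of $\norm{X_i}$. Bernstein-type bounds are therefore proved for particular classes of norms, above all for $2$-smooth ones \cite{Pinelis}.

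The second concerns the dependence. Hang and Steinwart \cite{HS} proved a Bernstein inequality for real functions of the $\cC$-mixing processes of \cite{MD}. Dedecker and Merlev\`ede \cite{DM} obtained Hoeffding-type bounds in smooth Banach spaces. Blanchard and Zadorozhnyi \cite{BZ} proved a Bernstein inequality for $\cC$-mixing sums in smooth Banach spaces, in which $n$ is replaced by an effective sample size, and derived from it learning rates for spectral regularization. These rates were extended to Nystr\"om methods in \cite{SDWL}, and Markov chains with a spectral gap are treated in \cite{KBVR}. In these works the mixing rate or the spectral gap determines the leading term of the bound. In \cite{BZ,SDWL} it also determines the order of the regularization parameter. It is rarely known.

Empirical Bernstein inequalities \cite{MP} replace unknown quantities by observable ones. They are available for martingale differences in $2$-smooth spaces \cite{MR}, for Hilbert-valued $\beta$-mixing sequences \cite{MMKP} and for real time series \cite{Yuan}. For independent data, resampling handles general norms \cite{ABR}. For time series, self-normalization avoids estimating the long-run variance \cite{Shao,HLMSW,ZS}, but its guarantees are asymptotic and rest on an invariance principle.

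We show that the geometry can be dispensed with entirely, and the mixing rate almost entirely. Cut the sample into $2K$ consecutive blocks. Let $R$ be the largest norm of a sum of the empirically centered observations over a set consisting of one interval from each block. In every separable Banach space, with probability at least $1-e^{-K}$,
\begin{equation}\label{eq:intro}
\norm{S_n}\le 13\,(R+3K\Gamma),
\end{equation}
where $\Gamma$ bounds the sum of the mixing coefficients. The statistic $R$ is of the right size, and the term $K\Gamma$ is necessary.

We use \eqref{eq:intro} to settle the problem of adaptation in the learning model of \cite{BZ}. Adaptive estimators for dependent data are known in settings where the independent-data rate persists; see for example \cite{AJ}. In this model the optimal rate itself varies with the unknown dependence.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the inequality and the results on its optimality. Section~\ref{sec:learn} treats learning from a $\tau$-mixing sample. The proofs are collected in the appendices.

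\section{Preliminaries and notations}\label{sec:prelim}

A process $(Z_i)_{i\ge1}$ is adapted to a filtration $(\cF_i)$, by default its natural one. The $\sigma$-field $\cF_i$ is trivial for $i\le0$, and $\E_i=\E[\,\cdot\mid\cF_i]$. We write $\norm{Y}_{L^p}=(\E\norm Y^p)^{1/p}$. The letter $C$ denotes constants whose value may change from line to line.

\begin{definition}[\cite{MD,BZ}]
Let $\cC$ be a space of bounded real functions with a seminorm $|\cdot|_\cC$. The $\cC$-mixing coefficients of $(Z_i)$ are
\[
\Phi_\cC(k)=\sup\big\{\norm{\E_i\varphi(Z_{i+k})-\E\varphi(Z_{i+k})}_{L^\infty}:\ |\varphi|_\cC\le1,\ i\ge1\big\},\qquad k\ge1 .
\]
For the Lipschitz seminorm they are called the $\tau$-mixing coefficients.
\end{definition}

The $\tau$-coefficient at lag $k$ is at most $\varepsilon$ if, for each $i$, there is a copy $Z'$ of $Z_{i+k}$ which is independent of $\cF_i$ and satisfies $\E_i\operatorname{dist}(Z_{i+k},Z')\le\varepsilon$.

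\begin{example}\label{ex:ar}
Let $X_i=AX_{i-1}+\varepsilon_i$ be a stationary autoregression in $\cB$, with i.i.d.\ innovations in the unit ball and $\norm A<1$. Restarting it from an independent stationary state changes its value $k$ steps later by at most $2\norm A^k/(1-\norm A)$. It is thus exponentially $\tau$-mixing, whatever the space $\cB$.
\end{example}

\section{Main assumptions and results}\label{sec:main}

\subsection{Assumptions}

Put $\xi_i=X_i-\m$, $S_t=\xi_1+\dots+\xi_t$ and $\bar X_n=n^{-1}\sum_{i\le n}X_i$. The main theorem uses a single assumption, which concerns conditional means only.

\medskip\noindent\textbf{Assumption A1.} There is a nonincreasing sequence $\theta$, with $c:=\theta(0)>0$, such that almost surely
\[
\norm{\E_{i-k}\,\xi_i}\le\theta(k),\qquad 0\le k\le i .
\]
We write $\Gamma_L=\sum_{k=0}^L\theta(k)$.

\medskip
For $k=0$ this says that $\norm{\xi_i}\le c$. Suppose that $(X_i)$ is bounded and $\cC$-mixing, and that linear forms of norm one have seminorm at most $C_1$, as assumed in \cite{BZ}. Testing against a countable norming set gives A1 with $\theta(k)=c\wedge C_1\Phi_\cC(k)$. For $\tau$-mixing, $C_1=1$.

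The next assumption is used only to compare our bound with a priori bounds.

\medskip\noindent\textbf{Assumption A2.} The space is $2$-smooth: $\norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D_\cB^2\norm y^2$ for all $x,y$. Moreover $\E\norm{\xi_i}^2\le\sigma^2$, and $\big|\E_{i-k}\norm{\xi_i}^2-\E\norm{\xi_i}^2\big|\le2c\,\theta(k)$ for $1\le k\le i$.

\medskip
The hypotheses of \cite{BZ} imply A1 and A2 with $\theta(k)\le C\Phi_\cC(k)$ for $k\geq1$.

\subsection{Main result and corollaries}

Let $K,L\ge1$ be integers and $n=2KL$. A general sample is brought to this form by discarding fewer than $2K$ observations. For $1\le j\le2K$ let $I_j=\{(j-1)L+1,\dots,jL\}$. Let $\mathcal A$ be the family of sets $A\subset\{1,\dots,n\}$ that meet each $I_j$ in an interval, possibly empty. Define
\begin{equation}\label{eq:R}
R=\max_{A\in\mathcal A}\Norm{\sum_{i\in A}(X_i-\bar X_n)} .
\end{equation}
This is a function of the sample. The number of blocks will be dictated by the confidence level alone.

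\begin{theorem}\label{thm:main}
Let $\cB$ be any separable Banach space and let A1 hold. For every $x\ge1$,
\[
\PP\big(\norm{S_n}>(6+2x)(R+3K\Gamma_L)\big)\le\big(xe^{1-x}\big)^K .
\]
In particular, with probability at least $1-e^{-K}$,
\begin{equation}\label{eq:ball}
\norm{\bar X_n-\m}\le\frac{13\,(R+3K\Gamma_L)}n\le\frac{13R}{n}+\frac{20\,\Gamma_L}{L}.
\end{equation}
\end{theorem}

The reason is as follows. If $\norm{S_n}$ is much larger than $R$, the path $t\mapsto S_t$ is close to a straight line. Its direction and speed are then known at time $n/2$, so the second half can be examined through a single linear form. In most of the remaining blocks, the resulting real process has to advance without any substantial setback. For a process close to a martingale this is exponentially unlikely.

\medskip\noindent\emph{Remark.} The theorem covers empirical processes with no entropy condition. Let $(Z_i)$ be stationary, and take a countable class of functions $\varphi$ with $|\varphi|\le1$ and $|\varphi|_\cC\le1$. Then \eqref{eq:ball} holds for $X_i=(\varphi(Z_i))_\varphi$ in the supremum norm, with $c=2$ and $\theta(k)=2\wedge\Phi_\cC(k)$. Indeed, it holds for finite subclasses, and one passes to the increasing limit.

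\medskip
Boundedness and the almost sure form of A1 can both be relaxed.

\begin{corollary}\label{cor:L1}
Let the $X_i$ be integrable with common mean $\m$. For $c>0$ and an integer $q\ge1$ put
\[
\varepsilon=\max_{i\le n}\Big(\E\norm{\E_{i-q}\xi_i}+2\,\E\big[\norm{\xi_i}\mathbf 1_{\{\norm{\xi_i}>c\}}\big]\Big).
\]
For $\eta\in(0,1)$, with probability at least $1-e^{-K}-\eta$,
\[
\norm{S_n}\le13R+78Kqc+14n\varepsilon/\eta .
\]
\end{corollary}

For a geometrically $\beta$-mixing sequence with exponential tails one takes $q$ and $c$ of order $\log(n/\eta)$. The remainder is then of order $K\log^2(n/\eta)$.

We turn to the size of $R$. Let $\Delta_p$ be the infimum of $\big\lVert\sum_{i\le n}\norm{X_i-X_i^*}\big\rVert_{L^p}$ over all sequences $(X_i^*)$ whose $2K$ blocks are independent, each with the law of the corresponding block of $(X_i)$. For independent data $\Delta_p=0$. In Example~\ref{ex:ar}, $\Delta_p\le4K/(1-\norm A)^2$.

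\begin{theorem}\label{thm:size}
Let A1 hold.
\begin{enumerate}
\item[(i)] For every $p\ge2$, $\norm R_{L^p}\le24K\,(\norm{S_n}_{L^p}+\Gamma_n)$.
\item[(ii)] For every $p\ge2K$,
\[
\norm R_{L^p}\le12\norm{S_n}_{L^p}+15\Delta_p+6K\Gamma_L .
\]
Suppose in addition that $\PP(\norm{S_n}>Q(t))\le2e^{-t}$ for all $t\ge1$, where $Q(t)/t$ is nonincreasing. Then $R\le C\,(Q(K)+\Delta_{2K}+K\Gamma_L)$ with probability at least $1-e^{-K}$, for a universal $C$.
\item[(iii)] If A2 also holds, then for every integer $q\ge1$, with probability at least $1-e^{-K}$,
\[
R+K\Gamma_L\le C\big(\sqrt{nK}\,\Psi_q+Kqc\big),\qquad
\Psi_q:=\sigma\sqrt q+\sum_{k=0}^{L-1}\frac{\theta(k\vee q)}{\sqrt{k+1}},
\]
where $C$ depends only on $D_\cB$.
\end{enumerate}
\end{theorem}

The last term of \eqref{eq:ball} is the only one that uses prior knowledge. Every valid procedure has to pay it, even when the data happen to be independent.

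\begin{theorem}\label{thm:linear}
Let $\cB\ne\{0\}$ and let $\theta$ be any nonincreasing nonnegative sequence. Consider a ball computed from $X_1,\dots,X_n$. Suppose that it contains $\m$ with probability at least $1-e^{-K}$ for every stationary process with $\norm{\xi_i}\le\theta(0)$ and $\tau$-coefficients at most $\theta(k)$. Then, for every i.i.d.\ sample with $\norm{\xi_i}\le\theta(0)/2$, its radius is at least $\Gamma_L/(60L)$ with probability at least $1-2e^{-K/2}$.
\end{theorem}

\subsection{Discussion of results}\label{sec:disc}

When $\theta$ is summable, the last term of \eqref{eq:ball} is of order $K/n$. It can be overestimated by a factor $o(\sqrt n)$ without affecting a leading term of order $n^{-1/2}$.

By Theorem~\ref{thm:size}(i), at a fixed confidence level the radius is at most of the order of the true root mean square error, plus that remainder. This holds for every process satisfying A1 and in every space. Part (ii) gives a statement uniform in the confidence level when the blocks can be coupled. The radius then matches, up to a constant and the remainder, \emph{every} Bernstein-type inequality that is true for the process at hand. For independent data this includes Talagrand's inequality with the weak variance, and the matrix Bernstein inequality. The user does not need to know which inequality applies.

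In part (iii) we have $\Psi_q\le\sigma\sqrt q+2\theta(q)\sqrt L$. With $\ell=n/q$, the radius is therefore at most
\[
C\Big(\theta(q)+\sigma\sqrt{K/\ell}+cK/\ell\Big).
\]
This is the bound of \cite{BZ}, for whichever block size $\ell$ is best. Part (iii) is sharper than this: for fixed $c$ and $\sigma$ it gives the order $\sqrt{K/n}$ as soon as $\sum_k\theta(k)/\sqrt k<\infty$.

Several ingredients are borrowed. Normalizing by the range of centered partial sums appears in asymptotic form in \cite{HLMSW}. Learning a direction from one part of the sample is the device of \cite{KR,ZS}; here it occurs only inside the proof. The exponential law of the gain before a drawdown goes back to Taylor \cite{Taylor}. We obtain a dependent version from an Az\'ema--Yor martingale \cite{AY} and Gordin's approximation \cite{Gordin}.

There are two limitations. First, we do not claim sharp constants, and in their own settings the inequalities of \cite{MR,MMKP,Yuan} may be numerically tighter. Second, direct evaluation of $R$ takes time exponential in $K$. One may use instead
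\[
\bar R=2\sum_{j=1}^{2K}\max_{t\le L}\Norm{\sum_{i=(j-1)L+1}^{(j-1)L+t}(X_i-\bar X_n)}\ \ge R,
\]
which needs $n$ evaluations of the norm. Theorem~\ref{thm:main} holds a fortiori for $\bar R$, and the proof of Theorem~\ref{thm:size}(iii) applies to it.

\section{Application to statistical learning}\label{sec:learn}

We observe $Z_i=(X_i,Y_i)$, $i\le n$, from a stationary process in $\mathcal X\times[-1,1]$. The space $(\mathcal X,d)$ is Polish, and the product carries the metric $d(x,x')+|y-y'|$. Let $\nu$ be the law of $Z_1$. The aim is to estimate $f_\nu(x)=\E[Y_1\mid X_1=x]$.

\subsection{Spectral regularization in a reproducing kernel Hilbert space}

Let $\cH$ be a separable reproducing kernel Hilbert space with feature map $x\mapsto\kappa_x$. We assume $\norm{\kappa_x}\le1$ and $\norm{\kappa_x-\kappa_{x'}}\le d(x,x')$. After rescaling, this follows from the kernel assumptions of \cite{BZ}. Put $T=\E[\kappa_{X_1}\otimes\kappa_{X_1}]$ and $\Tx=n^{-1}\sum_i\kappa_{X_i}\otimes\kappa_{X_i}$. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $T$.

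Fix $\beta,D>0$. Given $r>0$, $b>1$ and a nonincreasing sequence $(\tau(k))_{k\ge1}$, let $\cM(r,b,\tau)$ be the class of stationary processes satisfying the following.

\medskip\noindent\textbf{Assumption B1.} The $\tau$-mixing coefficients are at most $\tau(k)$. The eigenvalues satisfy $\zeta_j\le\beta j^{-b}$. Finally, $f_\nu=T^rg$ for some $g\in\cH$ with $\norm g\le D$.

\medskip
The spectral estimators are
\[
f_\lambda=F_\lambda(\Tx)\,\frac1n\sum_{i=1}^nY_i\kappa_{X_i}.
\]
We require, for $t\in[0,1]$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:filter}
(t+\lambda)|F_\lambda(t)|\le B,\qquad (t+\lambda)^{r+1/2}\,|1-tF_\lambda(t)|\le B_r\lambda^{r+1/2},
\end{equation}
with $B\ge1$. The second condition says that the qualification is at least $r+1/2$. Spectral cut-off satisfies it for all $r$. The error is measured by $\norm{T^s(f-f_\nu)}$ with $s\in[0,\frac12]$. The value $s=\frac12$ gives the prediction error and $s=0$ the error in $\cH$.

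\subsection{Learning from a sample with unknown mixing rate}

\paragraph{The rule.} Let $V_i=\kappa_{X_i}\otimes(Y_i,\kappa_{X_i})$, a Hilbert--Schmidt operator from $\mathbb R\oplus\cH$ to $\cH$. Choose an integer $K$ with $2\log\log n\le K\le\log n$, and assume $n=2KL$ as before. Let $\widehat R(\lambda)$ be the statistic \eqref{eq:R} of $V_1,\dots,V_n$ for the norm $v\mapsto\norm{(\Tx+\lambda)^{-1/2}v}_\HS$. Given a number $G_n\ge1$, put
\[
\hd(\lambda)=\frac{26}n\Big(\frac{\widehat R(\lambda)}{\sqrt\lambda}+\frac{9KG_n}\lambda\Big).
\]
Let $\Lambda=\{2^{-j}:0\le j\le\log_2n\}$ and $\widehat\Lambda=\{\lambda\in\Lambda:\hd(\lambda)\le\frac12\}$. We take for $\widehat\lambda$ the largest $\lambda\in\widehat\Lambda$ such that
\begin{equation}\label{eq:rule}
\norm{(\Tx+\lambda')^{1/2}(f_\lambda-f_{\lambda'})}\le12B\,(1+\norm{f_\lambda})\sqrt{\lambda'}\,\hd(\lambda')
\quad\text{for all }\lambda'\in\widehat\Lambda,\ \lambda'\le\lambda .
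\end{equation}
If $\widehat\Lambda$ is empty, we put $\widehat\lambda=1$. This is Lepski's principle, in a form close to the one used for independent data in \cite{BMM}. The new element is the noise level $\hd$. The rule does not use $r,b,\beta,D$ or $s$, and all it knows about the dependence is $G_n$.

\paragraph{The rates.} Call $\tau$ \emph{regular} if there are $\omega>\frac12$ and $C_\tau\ge1$ such that $\tau(k')\le C_\tau(k/k')^\omega\tau(k)$ whenever $k\le k'$. For regular $\tau$ put
\[
q(a)=\min\{k\ge1:\tau(k)\le a\},\qquad
\lambda_n=\inf\Big\{\lambda>0:\ n\lambda^{2r+1+1/b}\ge q\big(\lambda^{\frac{b-1}{2b}}\big)\Big\}.
\]
Table~\ref{tab} lists the standard cases. For $\tau(k)=\rho k^{-\gamma}$ with $0<\gamma\le\frac12$, which is not regular, put $\lambda_n=(n^{-\gamma}\log^2n)^{1/(r+1)}$.

\begin{table}[ht]
\centering
\caption{The order of $\lambda_n$ for three regular mixing rates.}\label{tab}
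\smallskip
\begin{tabular}{ll}
\toprule
$\tau(k)$ & $\lambda_n$\\
\midrule
$0$ & $n^{-b/(2br+b+1)}$\\[3pt]
$\chi\exp(-(\vartheta k)^\gamma)$ & $\big(n/(\log n)^{1/\gamma}\big)^{-b/(2br+b+1)}$\\[3pt]
$\rho k^{-\gamma}$, \ $\gamma>\frac12$ & $n^{-b/(2br+b+1+(b-1)/(2\gamma))}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:adapt}
Let $\tau$ be regular or polynomial, and let \eqref{eq:filter} hold. Suppose that $KG_n/n\to0$, and that $G_n\ge1+\sum_{k\le n}\tau(k)$ for large $n$. For every $\eta\in(0,1)$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all processes in $\cM(r,b,\tau)$. With probability at least $1-\eta$, simultaneously for all $s\in[0,\frac12]$,
\[
\norm{T^s(f_{\widehat\lambda}-f_\nu)}\le C\sqrt{\log(8/\eta)}\;\Big(\lambda_n\vee(KG_n/n)^{\frac1{r+1}}\Big)^{r+s}.
\]
The constant $C$ depends only on the class and on $B,B_r$. In particular, the single choice $G_n=\log^2n$ gives the rate $\lambda_n^{r+s}$ for every regular $\tau$ with $\tau(k)=O(1/k)$.
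\end{theorem}

Both terms are needed. Theorem~\ref{thm:adapt} holds for all kernels, and for the lower bounds we take the linear kernel on the unit ball of $\ell^2$. For other kernels the optimal rate may be faster. Write $\mathrm{err}=\norm{T^s(\widehat f-f_\nu)}$.

\begin{proposition}\label{prop:lower}
Consider the linear kernel and fix $r,b,s$. In each of the following statements, $c_0>0$ does not depend on $n$ or on the estimator $\widehat f$, and $n$ is large.
\begin{enumerate}
\item[(i)] If $\tau$ is regular, then $\sup_{\PP\in\cM(r,b,\tau)}\PP(\mathrm{err}\ge c_0\lambda_n^{r+s})\ge\frac14$.
\item[(ii)] Let $\rho,\gamma_0>0$. There are an i.i.d.\ process $\PP_+\in\cM(r,b,0)$ and a process $\mathbb Q$ that belongs to $\cM(r',b,\rho k^{-\gamma_0})$ for every $r'>0$, such that for every estimator
\[
\max_{\PP\in\{\PP_+,\mathbb Q\}}\PP\big(\mathrm{err}\ge c_0\,n^{-\gamma_0(r+s)/(r+1)}\big)\ge\tfrac15 .
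\]
\end{enumerate}
\end{proposition}

By (i), the rate $\lambda_n^{r+s}$ could not be improved even if all parameters were known. For $\tau=0$ it is the classical rate \cite{CDV,BM}. Under exponential mixing it is the rate that \cite{BZ} obtain with known parameters. Under polynomial mixing with $\gamma>\frac12$ it is faster than theirs: the term $b(r+1)/\gamma$ in the denominator of their exponent becomes $(b-1)/(2\gamma)$.

We can now say exactly when adaptation is possible. Fix $\rho>0$ and $s\in[0,\frac12]$. Write $\cM_{r,b,\gamma}=\cM(r,b,\rho k^{-\gamma})$, where $\gamma=\infty$ stands for $\tau=0$. An estimator \emph{attains the exponent $\alpha$} on a class if $\sup\PP(\mathrm{err}>n^{-\alpha'})\to0$ for every $\alpha'<\alpha$, the supremum being over the class. Put
\[
\alpha^*(r,b,\gamma)=(r+s)\min\Big\{\frac b{2br+b+1+(b-1)/(2\gamma)},\ \frac\gamma{r+1}\Big\}.
\]

\begin{theorem}\label{thm:threshold}
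For the linear kernel, $\alpha^*(r,b,\gamma)$ is the largest exponent attainable on $\cM_{r,b,\gamma}$. Fix $\gamma_0\in(0,\infty)$ and put
\[
\alpha_{\gamma_0}(r,b,\gamma)=\min\Big\{\alpha^*(r,b,\gamma),\ \gamma_0\,\frac{r+s}{r+1}\Big\},\qquad\gamma\in[\gamma_0,\infty].
\]
\begin{enumerate}
\item[(i)] Spectral cut-off with the rule \eqref{eq:rule} and $G_n=n^{(1-\gamma_0)_+}\log^2n$ attains $\alpha_{\gamma_0}(r,b,\gamma)$ on all the classes with $r>0$, $b>1$ and $\gamma\ge\gamma_0$.
\item[(ii)] Fix $b$. An estimator that attains $\alpha^*(r',b,\gamma_0)$ on $\cM_{r',b,\gamma_0}$ for all $r'>0$ cannot attain more than $\alpha_{\gamma_0}(r,b,\gamma)$ on any class $\cM_{r,b,\gamma}$ with $\gamma\ge\gamma_0$.
\end{enumerate}
Consequently, one estimator can attain $\alpha^*$ for all $r>0$, $b>1$ and $\gamma\ge\gamma_0$ if and only if $\gamma_0\ge1$. For a fixed $b$, the condition is $\gamma_0\ge b/(b+1)$.
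\end{theorem}

\subsection{Conclusions and perspectives}

The geometry of the norm and the mixing rate are needed to predict the size of a weakly dependent sum in advance. To bound it once the data are seen, a bound on the sum of the mixing coefficients suffices. The same sum governs adaptation in kernel regression. When it grows like a power of $n$, a slow fluctuation of the process can imitate a rough regression function, and no estimator can tell the two apart.

Since Theorem~\ref{thm:main} places no condition on the norm, it also provides an observable noise level for the Banach-valued learning schemes proposed as a further direction in \cite{BZ}. We have not analyzed those schemes. We also leave open the best constant in \eqref{eq:ball}, and whether some statistic computable in polynomial time satisfies both Theorem~\ref{thm:main} and Theorem~\ref{thm:size}(ii).

\appendix

\section{Proofs of results in Section~\ref{sec:main}}

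In the three lemmas of this appendix, $(\cG_t)_{0\le t\le L}$ is a filtration in which $\cG_0$ need not be trivial. We put $\cG_t=\cG_0$ for $t<0$, and $\E_t$ denotes conditional expectation given $\cG_t$.

\begin{lemma}\label{lem:draw}
Let $y_1,\dots,y_L$ be real and adapted, with $|\E_{i-k}y_i|\le\theta(k)$ for $0\le k\le i$. Put $\Gamma=\Gamma_L$, and let $g,d\ge0$ be $\cG_0$-measurable. Then
\[
\PP\Big(\sum_{i=1}^Ly_i\ge g-d\ \text{ and }\ \sum_{i\in J}y_i\ge-d\text{ for all intervals }J\ \Big|\ \cG_0\Big)\le\exp\Big(1-\frac g{d+3\Gamma}\Big).
\]
\end{lemma}

\begin{proof}
Put $\ell=g-d-\Gamma$. We may assume $\ell>0$, since otherwise the bound is at least one. Let $s_t=y_1+\dots+y_t$, $s_0=0$ and $e_t=\E_t(s_L-s_t)$. Then $|e_t|\le\Gamma-\theta(0)$ and $e_L=0$. The process
\[
M_t=\E_ts_L-\E_0s_L=s_t+e_t-e_0
\]
is a martingale whose increments are bounded by $2\Gamma$. Put $\bar M_t=\max_{0\le t'\le t}M_{t'}$, $v=d+2\Gamma$, $w=d+3\Gamma$, and
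\[
N_t=e^{\bar M_t/w}\Big(1-\frac{\bar M_t-M_t}v\Big).
\]
We claim that
\begin{equation}\label{eq:super}
N_t\le e^{\bar M_{t-1}/w}\Big(1+\frac{M_t-\bar M_{t-1}}v\Big).
\end{equation}
Let $z=M_t-\bar M_{t-1}$. If $z\le0$, the two sides are equal. Otherwise $0<z\le2\Gamma$ and $N_t=e^{\bar M_{t-1}/w}e^{z/w}$, and \eqref{eq:super} follows from $\log(1+z/v)\ge z/(v+z/2)\ge z/w$. The right-hand side of \eqref{eq:super} has conditional expectation $N_{t-1}$. Hence $N$ is a bounded supermartingale with $N_0=1$.

Let $\varsigma$ be the first $t$ at which $M_t\ge\ell$, or $\max_{t'\le t}s_{t'}-s_t>d$, or $t=L$. We have $\max_{t'\le\varsigma}s_{t'}-s_\varsigma\le d+\theta(0)$. Therefore $\bar M_\varsigma-M_\varsigma\le v$, and $N_\varsigma\ge0$.

On the event of the lemma, the second stopping condition never occurs, and $M_L=s_L-e_0\ge\ell$. On that event, then, $M_\varsigma=\bar M_\varsigma\ge\ell$ and $N_\varsigma\ge e^{\ell/w}$. By optional stopping its conditional probability is at most $e^{-\ell/w}\le e^{1-g/w}$.
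\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=KL$, $\Gamma=\Gamma_L$ and $\bar\xi=S_n/n$, so that $X_i-\bar X_n=\xi_i-\bar\xi$. Let $a=\norm{S_h}$. The dual unit ball is weak$^*$ compact and metrizable. By measurable selection it contains an $\cF_h$-measurable $u$ with $u(S_h)=a$. Define
\[
y_i=u(\xi_i)\quad(i>h),\qquad g=\frac{(1+x)\,a}{(2+x)\,K}.
\]
For $K<j\le2K$, let $d_j$ be the smallest $d\ge0$ such that $\sum_{i\in I_j}y_i\ge g-d$ and $\sum_{i\in J}y_i\ge-d$ for all intervals $J\subset I_j$. Put
\[
U_j=\frac g{d_j+3\Gamma}-1 .
\]

\emph{Step 1: the $U_j$ have exponential tails.} The variable $U_j$ is $\cF_{jL}$-measurable. For $i-k\ge h$ we have $|\E_{i-k}y_i|=|u(\E_{i-k}\xi_i)|\le\theta(k)$. Thus Lemma~\ref{lem:draw} applies to the block $I_j$, with $\cG_t=\cF_{(j-1)L+t}$.

For $z\ge0$, the event $U_j\ge z$ means that $d_j\le g/(1+z)-3\Gamma$. This is impossible when the right-hand side is negative. Otherwise the lemma bounds its conditional probability by $e^{-z}$. Hence $\E[e^{tU_j}\mid\cF_{(j-1)L}]\le1/(1-t)$ for $0\le t<1$. Chernoff's bound with $t=1-1/x$ gives
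\begin{equation}\label{eq:chern}
\PP\Big(\sum_{j>K}U_j>Kx\Big)\le(xe^{1-x})^K.
\end{equation}

\emph{Step 2: a deterministic implication.} Suppose that $\norm{S_n}>(6+2x)(R+3K\Gamma)$. Since $\{1,\dots,h\}\in\mathcal A$, we have $\norm{S_h-S_n/2}\le R$. It follows that
\[
R+3K\Gamma<\frac a{2+x}=\frac{Kg}{1+x},\qquad
L\,u(\bar\xi)=\frac{u(S_n)}{2K}\ge\frac{a-R}K\ge g .
\]
Let $d_j'$ be the maximum of $-u\big(\sum_{i\in J}(\xi_i-\bar\xi)\big)$ over the intervals $J\subset I_j$, the empty one included. Each such $J$ satisfies $\sum_{i\in J}y_i\ge|J|g/L-d_j'$. Hence $d_j\le d_j'$.

The union of the maximizing intervals belongs to $\mathcal A$, so $\sum_{j>K}d_j'\le R$. Therefore $\sum_{j>K}(d_j+3\Gamma)<Kg/(1+x)$. By the inequality between arithmetic and harmonic means,
\[
\sum_{j>K}\frac g{d_j+3\Gamma}\ge\frac{K^2g}{\sum_{j>K}(d_j+3\Gamma)}>K(1+x).
\]
This is the event in \eqref{eq:chern}, which proves the first claim. For \eqref{eq:ball} take $x=3.5$, for which $xe^{1-x}<e^{-1}$.
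\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L1}]
Let $\tilde\xi_i=\xi_i\mathbf 1_{\{\norm{\xi_i}\le c\}}$ and $\xi_i'=\tilde\xi_i-\E_{i-q}\tilde\xi_i$. Then $(\xi_i')$ satisfies A1 with $\theta(k)=2c\,\mathbf 1_{\{k<q\}}$. The variable $\Sigma=\sum_i\norm{\xi_i-\xi_i'}$ has mean at most $n\varepsilon$.

Each sum in \eqref{eq:R} equals $\sum_i(\mathbf 1_A(i)-|A|/n)\xi_i$, with coefficients in $[-1,1]$. So the statistic of $(\xi_i')$ is at most $R+\Sigma$. By \eqref{eq:ball}, $\norm{S_n}\le13(R+\Sigma+6Kqc)+\Sigma$ with probability at least $1-e^{-K}$. Markov's inequality for $\Sigma$ completes the proof.
\end{proof}

For the next two lemmas we use the inequalities of Pinelis \cite[Theorems 3.5 and 4.1]{Pinelis}. Let $M$ be a martingale in a $2$-smooth space, with $M_0=0$ and differences $m_i$, and put $M^*=\max_t\norm{M_t}$. For $p\ge2$, with $C$ depending only on $D_\cB$,
\begin{align}
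\norm{M^*}_{L^p}&\le C\sqrt p\,\Big(\sum_i\norm{m_i}_{L^\infty}^2\Big)^{1/2},\label{eq:pin1}\\
\norm{M^*}_{L^p}&\le C\sqrt p\,\Norm{\sum_i\E_{i-1}\norm{m_i}^2}_{L^{p/2}}^{1/2}+Cp\max_i\norm{m_i}_{L^\infty}.\label{eq:pin2}
\end{align}
The first lemma is a vector form of a maximal inequality of Peligrad, Utev and Wu \cite{PUW}.

\begin{lemma}\label{lem:hoef}
Let $z_1,\dots,z_L$ be adapted, with values in a $2$-smooth space. Suppose that $\norm{\E_{i-k}z_i}\le\vartheta(k)$ for $0\le k\le i$, with $\vartheta$ nonincreasing. Then, for $p\ge2$,
\[
\Norm{\max_{t\le L}\norm{z_1+\dots+z_t}}_{L^p}\le C\sqrt{pL}\sum_{k<L}\frac{\vartheta(k)}{\sqrt{k+1}} .
\]
\end{lemma}

\begin{proof}
With $k_l=2^l-1$, write
\[
z_i=\E_0z_i+\sum_{l\ge0:\,2^l\le L}\big(\E_{i-k_l}z_i-\E_{i-k_{l+1}}z_i\big).
\]
The terms $\E_0z_i$ contribute at most $\sum_{i=1}^L\vartheta(i)$, which is within the claimed bound. The $l$-th difference vanishes if $k_l\ge i$, and has norm at most $2\vartheta(k_l)$ otherwise. Along each residue class of $i$ modulo $2^l$ these are martingale differences, and there are at most $2L/2^l$ of them. By \eqref{eq:pin1} and the triangle inequality, level $l$ contributes at most $C\sqrt{pL}\,2^{l/2}\vartheta(2^l-1)$. Sum over $l$ and use the monotonicity of $\vartheta$.
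\end{proof}

\begin{lemma}\label{lem:bern}
In Lemma~\ref{lem:hoef} take $\vartheta=\theta$, with $\theta(0)=c$. Suppose also that there are $\cG_0$-measurable $v_i\le\sigma^2$ with $\big|\E_{i-k}\norm{z_i}^2-v_i\big|\le2c\,\theta(k)$ for $1\le k\le i$. Then, for $p\ge2$ and every integer $q\ge1$,
\[
\Norm{\max_{t\le L}\norm{z_1+\dots+z_t}}_{L^p}\le C\big(\sqrt{pL}\,\Psi_q+pqc\big).
\]
The same bound holds conditionally on $\cG_0$.
\end{lemma}

\begin{proof}
The hypotheses are preserved under conditioning on an event of $\cG_0$, so it suffices to prove the unconditional bound. Put $H=\sum_{k<L}\theta(k\vee q)/\sqrt{k+1}$. The first $q$ terms contribute at most $qc$. For $i>q$ write $z_i=\E_{i-q}z_i+m_i$. By Lemma~\ref{lem:hoef} with $\vartheta(k)=\theta(k\vee q)$, the terms $\E_{i-q}z_i$ contribute at most $C\sqrt{pL}\,H$.

Fix $i_0\in\{1,\dots,q\}$ and consider the indices $i=i_0+lq\le L$ with $l\ge1$. There are at most $L/q$ of them. The corresponding $m_i$ are martingale differences, with $\norm{m_i}\le2c$ and
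\[
\E_{i-q}\norm{m_i}^2\le4\sigma^2+4w_l,\qquad w_l:=\E_{i-q}\norm{z_i}^2-v_i .
\]
For the filtration $(\cG_{i_0+lq})_l$, the real variables $w_l$ satisfy the hypothesis of Lemma~\ref{lem:hoef} with $\vartheta(k)=2c\,\theta(q(k\vee1))$. Grouping the terms of $H$ into stretches of length $q$ shows that $\sum_{1\le k\le L/q}\theta(qk)/\sqrt k\le H/\sqrt q$. Hence $\norm{\sum_lw_l}_{L^p}\le Cc\sqrt{pL}\,H/q$.

Now apply \eqref{eq:pin2} and sum over $i_0$. The $m_i$ contribute at most
\[
Cq\Big(\sqrt p\,\Big(\frac{L\sigma^2+c\sqrt{pL}\,H}q\Big)^{1/2}+pc\Big)
\le C\Big(\sigma\sqrt{pLq}+\big(pqc\cdot\sqrt{pL}\,H\big)^{1/2}+pqc\Big).
\]
The middle term is at most $pqc+\sqrt{pL}\,H$.
\end{proof}

Let $b_j(t)$ be the sum of the first $t$ variables $\xi_i$ in the block $I_j$, for $0\le t\le L$. Put
\[
W_j=\max_t\norm{b_j(t)},\qquad R^\circ=\max_{t_1,\dots,t_{2K}}\Norm{\sum_{j=1}^{2K}b_j(t_j)} .
\]
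Since an interval is a difference of two initial segments,
\begin{equation}\label{eq:Rcirc}
\norm{S_n}\le R^\circ\le\sum_jW_j,\qquad R\le3R^\circ,\qquad\bar R\le4\sum_jW_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(i) By \eqref{eq:Rcirc}, $R\le12K\max_t\norm{S_t}$. Moreover $\norm{S_t-\E_tS_n}\le\Gamma_n$. Apply Doob's inequality to the martingale $\E_tS_n$.

(ii) Take a sequence $(X_i^*)$ as in the definition of $\Delta_p$, with block partial sums $b_j^*(t)$. Put $\Sigma=\sum_i\norm{X_i-X_i^*}$. Let $M_j(t)$ be the conditional expectation of $b_j^*(L)$ given the first $t$ variables of the $j$-th starred block. By A1 and the tower property, $\norm{M_j(t)-b_j^*(t)}\le\Gamma_L$. Define
\[
\Xi_j=\max_{t_{j+1},\dots,t_{2K}}\Norm{\sum_{l\le j}M_l(L)+\sum_{l>j}M_l(t_l)},\qquad0\le j\le2K .
\]
Then $R^\circ\le\Xi_0+2K\Gamma_L+\Sigma$ and $\Xi_{2K}\le\norm{S_n}+\Sigma$.

We iterate Doob's inequality as in Cairoli \cite{Cairoli}. Given the other blocks, $\Xi_{j-1}$ is the maximum over $t$ of a nonnegative convex function of the martingale $M_j(t)$. The value of that function at $t=L$ is $\Xi_j$. Hence $\norm{\Xi_{j-1}}_{L^p}\le\frac p{p-1}\norm{\Xi_j}_{L^p}$. For $p\ge2K$ we have $(\frac p{p-1})^{2K}\le4$. With \eqref{eq:Rcirc} this proves the moment bound.

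Under the additional assumption, $\PP(\norm{S_n}>tQ(K))\le2e^{-tK}$ for $t\ge1$. Integration gives $\norm{S_n}_{L^{2K}}\le CQ(K)$. Conclude by Markov's inequality with $p=2K$.

(iii) Put $w=\sqrt L\,\Psi_q+qc$. By Lemma~\ref{lem:bern}, the conditional $L^p$ norm of $W_j$ given $\cF_{(j-1)L}$ is at most $Cpw$ for all $p\ge2$. So $\E[\exp(W_j/(C'w))\mid\cF_{(j-1)L}]\le e$ for a suitable $C'$. Consequently $\sum_jW_j\le3KC'w$ with probability at least $1-e^{-K}$. It remains to use \eqref{eq:Rcirc} and $\Gamma_L\le qc+\sum_{k<L}\theta(k\vee q)\le w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We hide part of the mean in a rare event, in the manner of Bahadur and Savage \cite{BS}. Let $(X_i)$ be the i.i.d.\ sequence and let $v$ be a unit vector. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent Bernoulli variables with parameter $p=1/(12L)$, independent of $(X_i)$. Put
\[
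X_i'=X_i+h_iv,\qquad h_i=\tfrac12\max_{0\le k\le L}\theta(k)\varepsilon_{i-k}.
\]
This process is stationary and stays within $\theta(0)$ of its mean. Resampling the $\varepsilon_l$ with $l\le i$ changes $h_{i+k}$ by at most $\theta(k)/2$. So its $\tau$-coefficients are at most $\theta(k)$. Its mean is $\m'=\m+v\,\E h_1$, where
\[
\E h_1=\frac12\sum_{k=0}^L\theta(k)\,p(1-p)^k\ge\frac{\Gamma_L}{30L}.
\]

The event $\varepsilon_{1-L}=\dots=\varepsilon_n=0$ is independent of $(X_i)$. It has probability $(1-p)^{n+L}\ge e^{-K/2}$, and on it the two samples coincide. The ball computed from $(X_i)$ therefore misses $\m'$ with probability at most $e^{-K}/e^{-K/2}$. It misses $\m$ with probability at most $e^{-K}$. When it contains both points, its radius is at least $\Gamma_L/(60L)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

Write $\norm v_\lambda=\norm{(T+\lambda)^{-1/2}v}_\HS$ and $\xi_i=V_i-\E V_1$. As a function of $Z_i$, the variable $\xi_i$ is bounded by $3$ and is $3$-Lipschitz in the Hilbert--Schmidt norm. For the norm $\norm\cdot_\lambda$, Assumptions A1 and A2 therefore hold with
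\[
c=3/\sqrt\lambda,\qquad\theta(k)=c\,(1\wedge\tau(k)),\qquad
\sigma^2=2\operatorname{tr}\big(T(T+\lambda)^{-1}\big)\le C\lambda^{-1/b}.
\]
In particular $\Gamma_L\le cG_n$. Let $R_\lambda$ and $R_\lambda^\circ$ be the quantities $R$ and $R^\circ$ for this norm.

For regular $\tau$, the definition of $q$ gives
\begin{equation}\label{eq:doubling}
q(a)\le q(a')\le C(a/a')^{1/\omega}q(a),\qquad0<a'\le a .
\end{equation}
It follows that $\lambda_n$ decays at least like a power of $n$, and that
\begin{equation}\label{eq:balance}
q\big(\lambda_n^{\frac{b-1}{2b}}\big)\asymp n\lambda_n^{2r+1+1/b}.
\end{equation}

The next lemma shows that the growing number of blocks costs nothing.

\begin{lemma}\label{lem:Rl}
For every $p\ge2$ and $n\ge n_0(p)$, we have $\norm{R^\circ_{\lambda_n}}_{L^p}\le C\sqrt p\;n\lambda_n^{r+1/2}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_n$. If $\tau(k)=\rho k^{-\gamma}$ with $\gamma\le\frac12$, then \eqref{eq:Rcirc} and Lemma~\ref{lem:hoef} give the bound
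\[
CK\sqrt p\,\lambda^{-1/2}L^{1-\gamma}\log n\le C\sqrt p\,\lambda^{-1/2}n^{1-\gamma}\log^2n ,
\]
which is the claim. Assume from now on that $\tau$ is regular.

Let $u_{j,t}=b_j(t)/\norm{b_j(t)}_\lambda$, with $0/0=0$. Put
\[
A_1=\Big(\sum_jW_j^2\Big)^{1/2},\qquad
A_2=\max_{j<j'}\max_{t,t'}\big|\langle u_{j,t},b_{j'}(t')\rangle_\lambda\big| .
\]
Expanding the square gives $(R_\lambda^\circ)^2\le A_1^2+4KA_2\sum_jW_j$. Hence
\begin{equation}\label{eq:diagcross}
R_\lambda^\circ\le A_1+(2K)^{3/2}A_2 .
\end{equation}
We shall use the following consequence of $\omega>\frac12$: if $\sigma\le Cca$ and $q=q(a)$, then $\Psi_q\le Cca\sqrt q$.

\emph{The term $A_1$.} Take $a=\lambda^{(b-1)/(2b)}$ and $q=q(a)$. Lemma~\ref{lem:bern}, the triangle inequality in $L^{p/2}$ and \eqref{eq:balance} give
\[
\norm{A_1}_{L^p}\le C\sqrt{pnq\lambda^{-1/b}}+C\sqrt K\,pq\lambda^{-1/2}
\le Cn\lambda^{r+1/2}\big(\sqrt p+\sqrt K\,p\,\lambda^{r+1/b}\big).
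\]

\emph{The term $A_2$.} We first bound the variance in a single direction. Let $\phi=(T+\lambda)^{-1/2}\kappa_{X_1}$ and $w=(Y_1,\kappa_{X_1})$. Since $\E[\phi\otimes\phi]\preceq I$, every real random variable $h$ satisfies $\norm{\E[h\phi]}^2\le\E h^2$. For an orthonormal basis $(e_l)$ of $\mathbb R\oplus\cH$ we get
\[
\norm{\E[hV_1]}_\lambda^2=\sum_l\big\lVert\E[h\langle w,e_l\rangle\phi]\big\rVert^2\le\E[h^2\norm w^2]\le2\,\E h^2 .
\]
Taking $h=\langle u,V_1\rangle_\lambda$ shows that $\E\langle u,\xi_1\rangle_\lambda^2\le2$ whenever $\norm u_\lambda\le1$.

The real sequence $\langle u,\xi_i\rangle_\lambda$, $i\in I_{j'}$, thus satisfies the hypotheses of Lemma~\ref{lem:bern} with the same $\theta$, with $\sigma^2=2$ and with $\cG_0=\cF_{(j'-1)L}$. By separability, these hypotheses hold for all $u$ outside one null set. So they also hold for the $\cG_0$-measurable vectors $u_{j,t}$, $j<j'$.

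Take $q'=q(\sqrt\lambda)$. By \eqref{eq:doubling}, $q'\le Cq\lambda^{-1/(2b\omega)}$. The variable $A_2$ is a maximum of at most $n^2$ variables of the kind bounded in Lemma~\ref{lem:bern}. Using that lemma with the exponent $\log n\ge p$, we find
\[
\norm{A_2}_{L^p}\le C\log n\,\big(\sqrt{nq'}+q'\lambda^{-1/2}\big)
\le Cn\lambda^{r+1/2}\,\lambda^{\frac1{2b}(1-\frac1{2\omega})}\log n .
\]
Since $K\le\log n$ and $\lambda$ decays like a power of $n$, the claim follows from \eqref{eq:diagcross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Throughout, $n$ is large. From its definition, $\sqrt\lambda\,\hd(\lambda)$ is nonincreasing in $\lambda$ and $\lambda\hd(\lambda)$ is nondecreasing. Put
\[
\delta(\lambda)=\lambda^{-1/2}\norm{\bar V_n-\E V_1}_\lambda,\qquad
e=\frac1n\sum_iY_i\kappa_{X_i}-\Tx f_\nu .
\]
The second component of $\bar V_n-\E V_1$ is $\Tx-T$, and $e=(\bar V_n-\E V_1)(1,-f_\nu)$. Writing $\delta=\delta(\lambda)$, we obtain for $\lambda\le1$
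\begin{gather}
(1-\delta)(T+\lambda)\preceq\Tx+\lambda\preceq(1+\delta)(T+\lambda),\qquad
\norm{(T+\lambda)^{-1/2}e}\le(1+\norm{f_\nu})\sqrt\lambda\,\delta,\label{eq:d1}\\
\norm{(T+\lambda)^{-1}(\Tx-T)}\le\delta,\qquad\norm{\Tx-T}_\HS\le\sqrt{2\lambda}\,\delta .\label{eq:d2}
\end{gather}

\emph{Step 1: $\hd$ bounds the noise.} Apply \eqref{eq:ball} to the deterministic norms $\norm\cdot_\lambda$, $\lambda\in\Lambda$. By \eqref{eq:d1}, $R_\lambda\le\sqrt{1+\delta(\lambda)}\,\widehat R(\lambda)$. Hence, outside an event of probability $|\Lambda|e^{-K}\le\eta/2$,
\[
\delta(\lambda)\le\tfrac12\sqrt{1+\delta(\lambda)}\;\hd(\lambda),\qquad\lambda\in\Lambda .
\]
If $\hd(\lambda)\le\frac12$, this forces $\delta(\lambda)\le1$. Consequently
\begin{equation}\label{eq:valid}
\delta(\lambda)\le\hd(\lambda)\le\tfrac12,\qquad\lambda\in\widehat\Lambda .
\end{equation}

\emph{Step 2: $\hd$ is small.} Put $p=\log(8/\eta)$ and $\lambda_*=\lambda_n\vee(KG_n/n)^{1/(r+1)}$. By Lemma~\ref{lem:Rl}, $R^\circ_{\lambda_n}\le C\sqrt p\,n\lambda_n^{r+1/2}$ outside an event of probability $e^{-p}\le\eta/2$. We work outside both exceptional events.

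By \eqref{eq:Rcirc}, $\delta(\lambda_n)\le C\sqrt p\,\lambda_n^r\le\frac12$. So $\widehat R(\lambda_*)\le\widehat R(\lambda_n)\le3\sqrt2\,R^\circ_{\lambda_n}$, and
\[
\sqrt{\lambda_*}\,\hd(\lambda_*)\le C\sqrt p\,\lambda_*^{r+1/2}.
\]
Let $C_0=1+(2+r)DB_r$, and let $\lambda_0$ be the largest $\lambda\in\Lambda$ with $C_0\lambda^r\le\hd(\lambda)$. It exists because $\hd>1$ at the smallest point of $\Lambda$. Either $\lambda_0\le\lambda_*$, or $C_0\lambda_0^{r+1/2}\le\sqrt{\lambda_*}\,\hd(\lambda_*)$. In both cases
\begin{equation}\label{eq:l0}
\lambda_0^{r+1/2}\le C\sqrt p\,\lambda_*^{r+1/2}\longrightarrow0 .
\end{equation}
Thus $2\lambda_0\in\Lambda$, and $\hd(\lambda_0)\le2\hd(2\lambda_0)\le C\lambda_0^r$. In particular $\lambda_0\in\widehat\Lambda$.

\emph{Step 3: the error for $\lambda\le\lambda_0$.} This step follows the usual analysis of spectral methods \cite{BM}. We first check that $\norm{(\Tx+\lambda_0)^{-r}T^r}\le2+r$.

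For $r\le1$, \eqref{eq:d2} and \eqref{eq:valid} give $\norm{(\Tx+\lambda_0)^{-1}(T+\lambda_0)}\le2$. The claim follows from Cordes' inequality $\norm{P^rQ^r}\le\norm{PQ}^r$ for positive operators. For $r>1$, the map $t\mapsto t^r$ is $r$-Lipschitz on $[0,1]$. Hence $\norm{T^r-\Tx^r}_\HS\le r\norm{T-\Tx}_\HS\le r\lambda_0^r$ by \eqref{eq:d2}, and the claim follows again.

So $f_\nu=(\Tx+\lambda_0)^rg'$ with $\norm{g'}\le(2+r)D$. Let $\lambda\in\widehat\Lambda$ with $\lambda\le\lambda_0$, and write
\[
f_\lambda-f_\nu=F_\lambda(\Tx)e-\big(I-\Tx F_\lambda(\Tx)\big)f_\nu .
\]
Use \eqref{eq:filter}, \eqref{eq:d1}, \eqref{eq:valid} and the inequality $t+\lambda_0\le(\lambda_0/\lambda)(t+\lambda)$. This gives
\begin{align}
\norm{(\Tx+\lambda)^{1/2}(f_\lambda-f_\nu)}
&\le\sqrt2B(1+\norm{f_\nu})\sqrt\lambda\,\hd(\lambda)+C_0\lambda_0^r\sqrt\lambda\notag\\
&\le3B(1+\norm{f_\nu})\sqrt\lambda\,\hd(\lambda).\label{eq:err}
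\end{align}

\emph{Step 4: conclusion.} Recall that $\norm{f_\nu}\le D$. By \eqref{eq:err}, $\norm{f_{\lambda_0}-f_\nu}\le C\lambda_0^r\le1$. Hence $1+\norm{f_\nu}\le2(1+\norm{f_{\lambda_0}})$. Adding \eqref{eq:err} for $\lambda_0$ and for $\lambda'\le\lambda_0$ shows that $\lambda_0$ satisfies \eqref{eq:rule}. So $\widehat\lambda\ge\lambda_0$, and \eqref{eq:rule} with $\lambda'=\lambda_0$ yields
\[
\norm{(\Tx+\lambda_0)^{1/2}(f_{\widehat\lambda}-f_{\lambda_0})}\le C(1+\norm{f_{\widehat\lambda}})\lambda_0^{r+1/2}.
\]
In particular $\norm{f_{\widehat\lambda}-f_{\lambda_0}}\le\frac12(1+\norm{f_{\widehat\lambda}})$, so that $\norm{f_{\widehat\lambda}}\le C$. With \eqref{eq:err} and \eqref{eq:d1} we conclude that
\[
\norm{T^s(f_{\widehat\lambda}-f_\nu)}\le\lambda_0^{s-1/2}\norm{(T+\lambda_0)^{1/2}(f_{\widehat\lambda}-f_\nu)}\le C\lambda_0^{r+s}.
\]
By \eqref{eq:l0}, this is at most $C\sqrt p\,\lambda_*^{r+s}$.

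For the last assertion of the theorem, $\tau(k)=O(1/k)$ implies $\sum_{k\le n}\tau(k)=O(\log n)$. Moreover $\lambda_n\ge n^{-1/(2r+1+1/b)}$, which eventually exceeds $(\log^3n/n)^{1/(r+1)}$.
\end{proof}

\section{Proofs of remaining results in Section~\ref{sec:learn}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $(e_j)$ be the canonical basis of $\cH=\ell^2$. Put $\zeta_j=\beta_0j^{-b}$, where $0<\beta_0\le\beta$ and $\sum_j\zeta_j\le1$. All our processes have the form
\[
X_i=Y_i\sum_{j\ge1}\sqrt{\zeta_j}\,U_{ij}\,e_j .
\]
Here the $Y_i$ are independent fair signs. For $j$ outside a finite set $J$, so are the $U_{ij}$. The sign vectors $U_i=(U_{ij})_{j\in J}$ are independent of all these variables. Their marginal law is
\[
\PP(U_i=u)=2^{-|J|}\Big(1+\sum_{j\in J}a_ju_j\Big),\qquad\text{where }\sum_{j\in J}|a_j|\le\tfrac12 .
\]
The signs $Y_iU_{ij}$, $j\ge1$, are then independent and fair. So $T=\operatorname{diag}(\zeta_j)$ and $f_\nu=\sum_{j\in J}a_j\zeta_j^{-1/2}e_j$.

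By \emph{stretches of length $q$} we mean the partition of $\mathbb Z$ into consecutive intervals of length $q$, shifted by an independent uniform offset. The offset makes the processes below stationary.

(i) Let $N=\lceil\lambda_n^{-1/b}\rceil$ and $J=\{N+1,\dots,2N\}$, so that $\zeta_j\asymp\lambda_n$ on $J$. For $w\in\{\pm1\}^J$ put $a_j=aw_j$, where $a=\epsilon\lambda_n^{r+1/2}/\sqrt N$. Then $aN\to0$, and $\norm{T^{-r}f_\nu}\le C\epsilon\le D$ if $\epsilon$ is small.

Let $d_0=2(\sum_{j\in J}\zeta_j)^{1/2}$ and $q=q(d_0)$. Keep $U_i$ constant on stretches of length $q$, with independent values on different stretches. For $k\ge q$, the variable $Z_{i+k}$ is independent of $\cF_i$. For $k<q$, resampling $U_{i+k}$ makes it independent of $\cF_i$ and moves it by at most $d_0<\tau(k)$. So the process belongs to $\cM(r,b,\tau)$.

The sample is a function of at most $n/q+2$ independent copies of $U_1$, and of variables whose law does not depend on $w$. Changing one coordinate of $w$ changes the law of $U_1$ by at most $8a^2$ in $\chi^2$ divergence. The Kullback--Leibler divergence between the two samples is therefore at most $8a^2(n/q+2)$. Since $d_0\asymp\lambda_n^{(b-1)/(2b)}$, this is at most $C\epsilon^2$ by \eqref{eq:doubling} and \eqref{eq:balance}. For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $\frac14$.

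We finish with Assouad's argument. Take $w$ uniform, and estimate $w_j$ by the sign of $\langle\widehat f,e_j\rangle$. Each coordinate is wrong with probability at least $\frac38$. So with probability at least $\frac14$ there are at least $N/8$ errors. Each error adds at least $a^2\zeta_j^{2s-1}$ to $\mathrm{err}^2$. Together they give $\mathrm{err}^2\ge c_0^2\lambda_n^{2r+2s}$.

(ii) Take $J=\{j\}$ with $\zeta_j^{r+1}\asymp n^{-\gamma_0}$, and put $a=\epsilon\zeta_j^{r+1/2}$ with $\epsilon\le D$. Let $\nu_+,\nu_-,\nu_0$ be the marginal laws of $Z_i$ for $a_j=a,-a,0$. Then $\nu_0=(\nu_++\nu_-)/2$. Let $\PP_+$ be i.i.d.\ with marginal $\nu_+$. Its regression function $f_+$ satisfies $\norm{T^{-r}f_+}=\epsilon$ and $\norm{T^sf_+}=\epsilon\zeta_j^{r+s}$.

To define $\mathbb Q$, attach an independent fair sign to each stretch of length $n$. Within a stretch, draw the observations independently from $\nu_+$ or $\nu_-$, according to that sign. The marginal law is $\nu_0$. Its regression function is zero and satisfies every source condition.

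For $k\ge n$, the $\tau$-coefficient of $\mathbb Q$ vanishes. For $k<n$, the conditional law of $Z_{i+k}$ is a mixture of $\nu_+$ and $\nu_-$. Each of these is turned into $\nu_0$ by changing $U_{i+k,j}$ with probability $a/2$, which moves the observation by $2\sqrt{\zeta_j}$. The coefficient is thus at most $a\sqrt{\zeta_j}=\epsilon\zeta_j^{r+1}$. For small $\epsilon$, this is at most $\rho n^{-\gamma_0}\le\rho k^{-\gamma_0}$.

The sample meets at most two stretches. So $\mathbb Q\ge\frac14\PP_+$ on events determined by the sample. Let $t=\frac12\norm{T^sf_+}$, which is of order $n^{-\gamma_0(r+s)/(r+1)}$. If $\norm{T^s(\widehat f-f_+)}<t$, then $\norm{T^s\widehat f}>t$. Therefore
\[
\PP_+(\mathrm{err}\ge t)+4\,\mathbb Q(\mathrm{err}\ge t)\ge1,
\]
and one of the two probabilities is at least $\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In the definition of $\alpha^*$, the first entry of the minimum is the smaller one exactly when $\gamma\ge\frac12$. Hence $\lambda_n^{r+s}=n^{-\alpha^*+o(1)}$ in all cases. Part (i) now follows from Theorem~\ref{thm:adapt}; for $\gamma_0>1$ we also use $\alpha^*<(r+s)/(r+1)$.

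Taking $\gamma_0=\gamma\wedge1$ shows that $\alpha^*$ is attainable. No larger exponent is attainable. For $\gamma>\frac12$ this is Proposition~\ref{prop:lower}(i). For $\gamma\le\frac12$ it is Proposition~\ref{prop:lower}(ii) with $\gamma_0=\gamma$, since both processes then belong to $\cM_{r,b,\gamma}$.

For (ii), put $\alpha_0=\gamma_0(r+s)/(r+1)$. If $\alpha_0\ge\frac12$, then $\alpha_{\gamma_0}=\alpha^*$ and there is nothing more to prove. Otherwise
\[
\alpha_0<\min\{\gamma_0,\tfrac12\}=\lim_{r'\to\infty}\alpha^*(r',b,\gamma_0).
\]
Choose $r'$ with $\alpha^*(r',b,\gamma_0)>\alpha_0$. By hypothesis, $\mathbb Q(\mathrm{err}\ge c_0n^{-\alpha_0})\to0$. Proposition~\ref{prop:lower}(ii) then gives $\PP_+(\mathrm{err}\ge c_0n^{-\alpha_0})\ge\frac15$ for large $n$. The process $\PP_+$ belongs to $\cM_{r,b,\gamma}$ for every $\gamma$, and (ii) follows.

Finally, $\alpha^*$ is largest at $\gamma=\infty$. So for fixed $b$ we have $\alpha_{\gamma_0}=\alpha^*$ for all $r$ and $\gamma$ if and only if
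\[
\gamma_0\ge\sup_{r>0}\frac{b(r+1)}{2br+b+1}=\frac b{b+1}.
\]
The supremum of the right-hand side over $b>1$ is $1$.
\end{proof}

\end{document}
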